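\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{tcolorbox}

\def\NP{\textsf{NP}}
\def\P{\textsf{P}}
\def\cost{\textsf{cost}}
\def\OPT{\textsf{OPT}}
\def\I{\mathcal{I}}
\def\envymin{\textsc{Temporal-EnvyMin}}

\tcbset{size=small,top=1mm,bottom=1mm,middle=1mm}

\begin{document}
\title{A Short Proof That Minimizing Cumulative Envy Is Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider the allocation of indivisible goods that arrive in a known, fixed order, with the aim of minimizing the maximum envy summed over all rounds. Goldberg, Robinson, and Teh proved that this problem is strongly NP-complete and has no constant-factor approximation unless P = NP, even when the agents have identical additive valuations. We prove both statements with one short reduction, in which the numbers of a \textsc{3-Partition} instance arrive unchanged and are followed by goods of value zero. The reduction needs no auxiliary agents, no rescaling, and no analysis of how the goods are distributed. Unless P = NP, it also rules out an $m^{1-\varepsilon}$-approximation for every fixed $\varepsilon>0$, where $m$ is the number of goods; under identical valuations, a greedy rule achieves the factor $m$. Finally, a separate reduction shows that the problem is NP-complete, with values written in binary, for every fixed number $n\ge2$ of agents with identical valuations. This confirms a conjecture of the same authors.
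\end{abstract}

\section{Introduction}
When indivisible goods are divided among several agents, some envy is often unavoidable. One response, going back to Lipton et al.~\cite{lipton}, is to make the largest envy between two agents as small as possible. If the goods are handed out over time, it also matters how long this envy lasts. The \emph{temporal fair division} model~\cite{cookson,elkind} captures such settings: the arrival order and the valuations are known beforehand, each good is assigned permanently when it arrives, and fairness is assessed after every round.

Goldberg, Robinson, and Teh~\cite{grt} proposed an objective for this model, \emph{cumulative maximum envy}, which adds up the largest envy in each round. Their main intractability theorem states that minimizing it is strongly NP-hard, and that no constant-factor approximation exists unless $\P=\NP$, even if all agents have the same valuation.

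Their proof has two stages. The first reduces \textsc{3-Partition} to the decision problem with a tight threshold. It adds two agents, two large goods, and a short run of zero-valued goods, and it shifts all the input numbers. No-instances are then handled by a case distinction on who receives the second large good, together with a pigeonhole argument. The second stage appends further zero-valued goods to obtain an approximation gap.

We observe that the first stage can be dropped. A sufficiently long run of zero-valued goods creates the gap on its own, and the gap implies hardness of the decision problem. In a no-instance, we can then ignore every round before the last positively valued good.

\subsection{Our Contributions}
In Section~\ref{sec:hard}, we give the resulting proof of the full theorem (Theorem~\ref{thm:main}). It uses only the strong NP-completeness of \textsc{3-Partition}, which is also the starting point of the original proof. We then record the companion theorem for binary valuations, and show that in both settings no $m^{1-\varepsilon}$-approximation exists unless $\P=\NP$. For identical valuations, this exponent is best possible.

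In these reductions the number of agents grows with the input. Goldberg et al.~\cite[Section~4]{grt} conjectured that, under identical valuations, no polynomial-time algorithm exists even for a constant number of agents. In Section~\ref{sec:constant}, we confirm this (assuming $\P\neq\NP$) for every fixed $n\ge2$. The proof of Theorem~\ref{thm:main} does not depend on that section.

\subsection{Related Work}
\textbf{Offline Fair Division.}
Under identical valuations, an allocation is envy-free exactly when all bundles have the same value. Lipton et al.~\cite{lipton} used this connection with number partitioning to show hardness for two agents. Reductions from \textsc{3-Partition} are likewise standard; see, e.g., Bredereck et al.~\cite{bredereck}. Under binary valuations, hardness of finding a complete envy-free allocation is due to Aziz et al.~\cite{aziz} and Hosseini et al.~\cite{hosseini}.

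\medskip\noindent
\textbf{Temporal Fair Division.}
He et al.~\cite{he}, Cookson et al.~\cite{cookson}, and Elkind et al.~\cite{elkind} study when relaxations of envy-freeness can be maintained over time. The closest work to ours is that of Goldberg et al.~\cite{grt}, which contains the only earlier proof of Theorem~\ref{thm:main} that we know of. The idea of prolonging envy with zero-valued goods is theirs, and for binary valuations they already apply it directly to an offline problem. Our simplification consists in doing the same for identical valuations, and in choosing the padding once for both parts of the theorem.

\medskip\noindent
\textbf{Absolute Prefix Sums.}
For two agents with identical valuations, the objective is the sum of the absolute prefix sums of a signed sequence. Dobler and N\"ollenburg~\cite{dobler} prove hardness when the signs are given and the order is chosen, and Goldberg et al.~\cite[Theorem~5]{grt} do so when both are chosen. Both reductions ask whether a lower bound from the triangle inequality is attained. Section~\ref{sec:constant} borrows this idea for the case in which the order is given and only the signs are chosen.

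\section{Preliminaries}
We follow the notation of~\cite{grt} and write $[z]:=\{1,\dots,z\}$. An instance $\I$ has a set $N=[n]$ of agents and an explicit list $\pi=(g_1,\dots,g_m)$ of goods, in order of arrival. Agent $i$ has a nonnegative rational value $v_i(g)$ for each good $g$, and her value for a bundle is the sum of her values for its goods. Valuations are \emph{identical} if all $v_i$ equal one function $v$, and \emph{binary} if every good has value $0$ or $1$ to every agent.

An \emph{allocation sequence} $S\in N^m$ names the recipient of each good. Let $A_i^t$ be the bundle of agent $i$ after round $t$, with $A_i^0=\varnothing$. The maximum envy in round $t$ and the cumulative maximum envy are
\[
c_t(S):=\max_{i,j\in N}\bigl(v_i(A_j^t)-v_i(A_i^t)\bigr)
\qquad\text{and}\qquad
\cost(S):=\sum_{t=1}^m c_t(S).
\]
We write $c_t$ when $S$ is clear. Taking $i=j$ shows that $c_t\ge0$. Under identical valuations, $c_t$ is the largest bundle value minus the smallest. Let $\OPT(\I)$ be the minimum cost. An \emph{$\alpha$-approximation} is a polynomial-time algorithm that returns a sequence of cost at most $\alpha\cdot\OPT(\I)$.

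\section{Intractability Results}\label{sec:hard}
The decision problem is the following.
\begin{tcolorbox}[title=\envymin]
The input is an instance $\I$, including its arrival order, and an integer $\gamma\ge0$. Is $\OPT(\I)\le\gamma$?
\end{tcolorbox}
\noindent
It belongs to \NP, since the cost of a given sequence can be computed in polynomial time.

We reduce from \textsc{3-Partition} in its standard form. The input consists of positive integers $T$ and $x_1,\dots,x_{3k}$ with $\sum_j x_j=kT$ and $T/4<x_j<T/2$ for all $j$. The question is whether the numbers $x_j$ can be split into $k$ groups, each of sum $T$. (The bounds on $x_j$ force such groups to be triples.) This problem is NP-complete even when $T$ is bounded by a fixed polynomial in $k$~\cite{gj75}, \cite[Problem~SP15]{gj79}, and we assume such a bound.

\begin{theorem}[{\cite[Theorem~1]{grt}}]\label{thm:main}
Under identical valuations, \envymin{} is strongly \NP-complete, and the minimum cost has no constant-factor approximation unless $\P=\NP$.
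\end{theorem}
\begin{proof}
Let $\alpha$ be a positive integer and set $\gamma:=3kT$. Take $k$ agents, and let the values of the goods, in order of arrival, be
\[
x_1,\ \dots,\ x_{3k},\ \underbrace{0,\ \dots,\ 0}_{\alpha\gamma}.
\]

\emph{In a yes-instance, $\OPT\le\gamma$.} Give each agent one of the $k$ groups, and assign the zero-valued goods arbitrarily. No bundle is ever worth more than $T$, and from round $3k$ on all bundles are worth exactly $T$. So the first $3k$ rounds cost at most $T$ each, and the others cost nothing.

\emph{In a no-instance, $\OPT>\alpha\gamma$.} Under any sequence, the bundle values after round $3k$ are integers that are not all equal, and they never change again. So each of the last $\alpha\gamma+1$ rounds costs at least $1$.

For fixed $\alpha$, the number of goods, their values, and $\gamma$ are all bounded by a polynomial in $k$. Taking $\alpha=1$ therefore proves strong NP-hardness. Moreover, an $\alpha$-approximation returns a sequence of cost at most $\alpha\gamma$ exactly on the yes-instances, so it would decide \textsc{3-Partition} in polynomial time. \qed
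\end{proof}

As in~\cite{grt}, the values are polynomial in the number of agents. What we give up is economy in the number of goods: for the decision problem we use $3k+3kT$ of them, whereas the original reduction uses $9k+7$.

The binary case has the same form. Here the argument is that of Goldberg et al., with their two rounds of padding merged into one.

\begin{theorem}[{\cite[Theorem~2]{grt}}]\label{thm:binary}
Under binary valuations, \envymin{} is strongly \NP-complete, and the minimum cost has no constant-factor approximation unless $\P=\NP$.
\end{theorem}
\begin{proof}
Given agents with binary valuations over $q\ge2$ goods, it is NP-hard to decide whether all the goods can be allocated without envy~\cite{aziz,hosseini}. Set $\gamma:=q^2$, list the $q$ goods in any order, and append $\alpha\gamma$ goods that everyone values at $0$. An envy-free allocation costs at most $q$ in each of the first $q$ rounds and nothing afterwards, so at most $\gamma$ in total. If none exists, each of the last $\alpha\gamma+1$ rounds costs at least $1$ under any sequence. We conclude as in Theorem~\ref{thm:main}. \qed
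\end{proof}

Nothing in these constructions requires $\alpha$ to be constant, which gives a stronger bound.

\begin{corollary}\label{cor:poly}
Fix $\varepsilon\in(0,1)$. Unless $\P=\NP$, there is no $m^{1-\varepsilon}$-approximation under identical valuations, and none under binary valuations.
\end{corollary}
\begin{proof}
In either construction, take $\alpha:=\gamma^r$ with $r:=\lceil2/\varepsilon\rceil$. Then $m\le\gamma+\alpha\gamma\le\gamma^{r+2}$. Hence the instance has polynomial size, and $m^{1-\varepsilon}\le\gamma^{(r+2)(1-\varepsilon)}\le\alpha$. \qed
\end{proof}

For identical valuations, the greedy rule underlying the algorithm of Lipton et al.~\cite{lipton} nearly matches this bound. The proof is in Appendix~\ref{app:greedy}.

\begin{proposition}\label{prop:greedy}
Under identical valuations, giving each arriving good to an agent with the least valuable bundle is an $m$-approximation.
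\end{proposition}

\section{A Constant Number of Agents}\label{sec:constant}
For fixed $n$, Goldberg et al.~\cite[Theorems~3 and~4]{grt} give a pseudopolynomial-time algorithm and, under identical integer valuations, an FPTAS. Unless $\P=\NP$, a hardness proof for this case must therefore use large values, and it cannot produce a constant gap. Instead of outweighing the early rounds, we arrange for their total cost to be known exactly.

\begin{theorem}\label{thm:constant}
For every fixed $n\ge2$, \envymin{} is \NP-complete for $n$ agents with identical valuations, when values are integers written in binary.
\end{theorem}

For two agents, the reduction follows each number of a \textsc{Partition} instance by a large good. Suitably assigned, the large good reverses the direction of envy, and the cost of the two rounds together equals its value, whoever received the preceding number. Only the last round then depends on the chosen partition. Appendix~\ref{app:constant} gives the proof, including the extension to $n\ge3$.

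\section{Conclusion}
The hardness of minimizing cumulative envy under identical valuations follows from \textsc{3-Partition} by padding alone. Assuming $\P\ne\NP$, the same reduction shows that the exponent in the greedy rule's approximation factor $m$ cannot be lowered, and a second reduction shows that exact optimization remains intractable for each fixed $n\ge2$. The first reduction relies on having many more goods than agents. It would be interesting to determine the best approximation factor when $m=\mathcal{O}(n)$.

\begin{thebibliography}{99}
\bibitem{aziz}
H.~Aziz, S.~Gaspers, S.~Mackenzie, and T.~Walsh.
Fair assignment of indivisible objects under ordinal preferences.
\emph{Artificial Intelligence}, 227:71--92, 2015.

\bibitem{bredereck}
R.~Bredereck, A.~Kaczmarczyk, J.~Luo, and B.~Sun.
Computing efficient envy-free partial allocations of indivisible goods.
arXiv:2502.12644, 2025.

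\bibitem{cookson}
B.~Cookson, S.~Ebadian, and N.~Shah.
Temporal fair division.
In \emph{Proceedings of AAAI}, 2025.

\bibitem{dobler}
A.~Dobler and M.~N\"ollenburg.
On minimizing wiggle in stacked area charts.
arXiv:2506.21175, 2025.

\bibitem{elkind}
E.~Elkind, A.~Lam, M.~Latifian, T.~Y. Neoh, and N.~Teh.
Temporal fair division of indivisible items.
In \emph{Proceedings of AAMAS}, 2025.

\bibitem{gj75}
M.~R. Garey and D.~S. Johnson.
Complexity results for multiprocessor scheduling under resource constraints.
\emph{SIAM Journal on Computing}, 4(4):397--411, 1975.

\bibitem{gj79}
M.~R. Garey and D.~S. Johnson.
\emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}.
W.~H. Freeman, 1979.

\bibitem{grt}
P.~W. Goldberg, I.~Robinson, and N.~Teh.
Minimizing cumulative envy in allocating a sequence of items.
arXiv:2610.09843, 2026. Preliminary version in SAGT 2026.

\bibitem{he}
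J.~He, A.~D. Procaccia, A.~Psomas, and D.~Zeng.
Achieving a fairer future by changing the past.
In \emph{Proceedings of IJCAI}, 2019.

\bibitem{hosseini}
H.~Hosseini, S.~Sikdar, R.~Vaish, H.~Wang, and L.~Xia.
Fair division through information withholding.
In \emph{Proceedings of AAAI}, 2020.

\bibitem{lipton}
R.~J. Lipton, E.~Markakis, E.~Mossel, and A.~Saberi.
On approximately fair allocations of indivisible goods.
In \emph{Proceedings of EC}, pages 125--131, 2004.
\end{thebibliography}

\appendix
\begin{center}
\Large\bf Appendix
\end{center}

\section{Omitted Proof from Section~\ref{sec:hard}}
\subsection{Proof of Proposition~\ref{prop:greedy}}\label{app:greedy}
With one agent every sequence has cost zero, so assume $n\ge2$. Under any sequence,
\begin{equation}\label{eq:pair}
c_{t-1}+c_t\ge v(g_t)\qquad\text{for all }t\in[m],
\end{equation}
where $c_0=0$. Indeed, consider the bundle value of the recipient of $g_t$ minus that of any other agent. This difference grows by $v(g_t)$ in round $t$. It is at least $-c_{t-1}$ before that round and at most $c_t$ after it. (For two agents, this inequality appears in~\cite{grt}.) Hence $\OPT(\I)\ge V_{\max}:=\max_t v(g_t)$.

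Under the greedy rule, the smallest bundle value never decreases, and the recipient of $g_t$ ends the round $v(g_t)$ above the previous smallest value. So $c_t\le\max\{c_{t-1},v(g_t)\}$, and $c_t\le V_{\max}$ by induction. The total cost is at most $mV_{\max}\le m\cdot\OPT(\I)$. \qed

\section{Omitted Proof from Section~\ref{sec:constant}}
\subsection{Proof of Theorem~\ref{thm:constant}}\label{app:constant}
Membership in \NP{} was noted in Section~\ref{sec:hard}.

\paragraph{Two agents.}
We reduce from the NP-complete problem \textsc{Partition}~\cite[Problem~SP12]{gj79}: given positive integers $y_1,\dots,y_q$, decide whether there are signs $\sigma_j\in\{-1,+1\}$ with $\sum_j\sigma_jy_j=0$. Let $C:=1+\sum_jy_j$ and $\gamma:=2qC$. The $m=2q+1$ goods have values, in order,
\[
C+y_1,\ 2C,\ \ y_2,\ 2C,\ \ \dots,\ \ y_q,\ 2C,\ \ C.
\]
Give a good the sign $+1$ if it goes to agent~1 and $-1$ if it goes to agent~2. Let $D_t$ be the signed sum of the first $t$ values, so that $c_t=|D_t|$.

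($\Rightarrow$) Suppose that $\sum_j\sigma_jy_j=0$. After negating all signs if necessary, we have $\sigma_1=+1$. Write $P_j:=\sum_{i\le j}\sigma_iy_i$. For each $j\in[q]$, give $g_{2j-1}$ the sign $\sigma_j$ and $g_{2j}$ the sign $(-1)^j$. By induction on $j$,
\[
D_{2j-1}=P_j-(-1)^jC
\qquad\text{and}\qquad
D_{2j}=P_j+(-1)^jC.
\]
Since $|P_j|<C$, it follows that $c_{2j-1}+c_{2j}=2C$. Giving the last good the sign $(-1)^{q+1}$ yields $D_m=P_q=0$. The total cost is thus $2qC=\gamma$.

($\Leftarrow$) Suppose that some sequence has cost at most $\gamma$. By~\eqref{eq:pair}, we have $c_{2j-1}+c_{2j}\ge2C$ for every $j\in[q]$. So the first $2q$ rounds already cost at least $\gamma$, which forces $D_m=0$. Let $\sigma_j$ be the sign of $g_{2j-1}$ for $j\in[q]$. Then
\[
\sum_j\sigma_jy_j\equiv D_m=0\pmod C.
\]
This sum has absolute value less than $C$, so it is zero.

\paragraph{More agents.}
Fix $n\ge3$, and let $\I$ be the two-agent instance above. Let $W_t$ be the total value of its first $t$ goods, and let $W:=W_m$. Form an $n$-agent instance $\I'$ by placing $n-2$ new goods of value $W$ at the front of the order. We claim that
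\begin{equation}\label{eq:lift}
\OPT(\I')=K+\tfrac12\OPT(\I),
\qquad\text{where }K:=(n-2)W+\sum_{t=1}^m\bigl(W-\tfrac12W_t\bigr).
\end{equation}

Consider any sequence $S'$ for $\I'$. At least two agents receive no new good; relabel two of them as agents 1 and 2. Define a sequence $S$ for $\I$ by letting agent~1 keep her goods and giving every other original good to agent~2. Under $S'$, some agent holds value at least $W$ after every round. In the first $n-2$ rounds agent~1 holds nothing, so each of these rounds costs at least $W$. After round $n-2+t$, the poorer of agents 1 and 2 holds no more than the poorer agent does after round $t$ of $S$, namely $\frac12(W_t-c_t(S))$. This round therefore costs at least $W-\frac12W_t+\frac12c_t(S)$. Summing gives $\cost(S')\ge K+\frac12\cost(S)$.

Conversely, extend any sequence $S$ for $\I$ by giving one new good to each of agents $3,\dots,n$. The largest bundle value is then exactly $W$ after every round, and the smallest is that of agent 1 or 2. All the bounds above hold with equality, which proves~\eqref{eq:lift}.

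Since $\OPT(\I')$ is an integer, we have $\OPT(\I)\le\gamma$ if and only if $\OPT(\I')\le\lfloor K+\gamma/2\rfloor$. Both constructions take polynomial time, which completes the proof. \qed

\end{document}
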